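# THE COST OF A WEAK BLOCK SOLVER FOR PACKING ALGORITHMS THAT KEEP FEW ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract** Lagrangian algorithms for the general packing problem keep one iterate and mix each answer of a block solver into it. We ask how the number of calls that such algorithms need depends on the approximation ratio $c$ of the solver. We consider deterministic algorithms with unrestricted side computation, and worst-case solvers whose answers need not be repeatable. For $M\ge3$ constraints and small $\varepsilon$, a $c(1+\varepsilon)$-approximation takes $\Theta(M\ln\varepsilon^{-1})$ calls if $\ln c=O(\varepsilon)$, and $\Theta(M\varepsilon^{-2})$ calls if $c$ is bounded away from $1$. For all other $c$ we determine the number up to a factor $O(\ln\varepsilon^{-1})$. We also find how many iterates must be kept to overcome a weak solver. For fixed $M$ and $c>1$, the number of calls is $\Theta(\varepsilon^{-2})$ with at most $M-2$ iterates, $\Theta(\varepsilon^{-1})$ with $M-1$, and $\Theta(\ln\varepsilon^{-1})$ with $M$ or more.

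## 1. Introduction.

Let $B$ be a nonempty compact convex set, and let $f=(f_1,\dots,f_M)$, $M\ge2$, consist of nonnegative continuous convex functions on $B$. The *general packing problem* is

$$(P)\qquad \lambda^*=\min_{x\in B}\lambda(x),\qquad \lambda(x)=\max_{1\le m\le M}f_m(x),$$

where we assume $\lambda^*>0$. We write $e$ for the all-ones vector, $e_i$ for the unit vectors, and $P=\{p\ge0\mid e^Tp=1\}$ for the set of price vectors. By duality, $\Lambda(p)=\min_{x\in B}p^Tf(x)$ has maximum value $\lambda^*$ on $P$, attained at some $p^*$. The set $B$ is accessed through a weak block solver with ratio $c\ge1$,

$$ABS(p,c)\qquad\text{return some }\hat x\in B\text{ with }p^Tf(\hat x)\le c\,\Lambda(p),$$

and the task is

$$(P_{\varepsilon,c})\qquad\text{find }x\in B\text{ with }\lambda(x)\le c(1+\varepsilon)\lambda^*.$$

Jansen and Zhang [10] solved $(P_{\varepsilon,c})$ with $O(M(\ln M+\varepsilon^{-2}\ln\varepsilon^{-1}))$ calls for every $c$, and with $O(M(\ln M+\varepsilon^{-2}))$ calls if $\ln c=O(\varepsilon)$. (Their solver has an additional adjustable tolerance of order $\varepsilon$, which we absorb into $c$.) These bounds suggest that a weak solver costs hardly any more iterations than a strong one. We ask whether this is so for the best algorithm that, like theirs, proceeds by updates $x:=(1-\tau)x+\tau\hat x$.

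A *$k$-point method* is a deterministic algorithm that is given $M,\varepsilon,c$ and holds at most $k$ points of $B$ between calls, initially none. After a call it may form convex combinations of the held points and the answer. It then outputs one of them or keeps at most $k$. It may evaluate $f$ at these combinations, remember all numbers it has seen, and compute with them exactly and without limit. Only points of $B$, which in applications are whole routings or schedules, are rationed. The algorithms of [6, 7, 10] are 1-point methods.

Let $N_k=N_k(M,\varepsilon,c)$ be the least number of calls with which a $k$-point method solves $(P_{\varepsilon,c})$ for every instance and every sequence of valid answers.

**New results.** Put $\gamma=1-1/c$. For $1\le k\le M/3$, $c\ge1$ and $\varepsilon\le2^{-8}$ we prove

$$\Omega\big(M(\ln\varepsilon^{-1}+\gamma^2\varepsilon^{-2})\big)\ \le\ N_k\ \le\ O\big(M\min\{(1+\gamma^2\varepsilon^{-2})\ln\varepsilon^{-1},\ \varepsilon^{-2}\}\big),\tag{1}$$

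with absolute constants. The two sides differ by a factor $O(\ln\varepsilon^{-1})$ at most, and they agree in two cases:

- If $\ln c=O(\varepsilon)$, then $N_1=\Theta(M\ln\varepsilon^{-1})$. In this case the dependence on $\varepsilon$ in [10] can be improved exponentially without keeping a second point.
- If $c$ is bounded away from $1$, then $N_1=\Theta(M\varepsilon^{-2})$. No potential function, step length or stopping rule can improve the bound of [10] by more than logarithmic factors.

For fixed $M\ge2$ and $c>1$, and $\varepsilon\to0$, we also prove

$$N_k=\begin{cases}\Theta(\varepsilon^{-2})&\text{if }1\le k\le M-2,\\ \Theta(\varepsilon^{-1})&\text{if }k=M-1,\\ \Theta(\ln\varepsilon^{-1})&\text{if }k\ge M.\end{cases}\tag{2}$$

Two restrictions should be kept in mind. First, we count calls only. Our main algorithm uses centroids of log-concave densities, so its coordination step is much more expensive than that of [10].

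Second, the lower bounds that involve $\gamma$ use the fact that $ABS$ may answer the same price differently at different times. A heuristic started from the current iterate, or an outside agent reacting to prices, can behave in this way. If answers are repeatable, one can run a cutting plane method, solve a linear program over the observed loads, and ask for the useful answers again. This takes $O(M\ln\varepsilon^{-1})$ calls for every $c$. None of our algorithms relies on repeatability.

**Related results.** Grigoriadis and Khachiyan [7] showed that the logarithmic potential is optimal at *fixed* accuracy, up to a factor logarithmic in $M$. Multiplicative weights need $O(M\varepsilon^{-2}\ln M)$ calls [6]. Müller, Radke and Vygen [15] and Blankenburg [2] developed that approach for weak solvers and many blocks.

Klein and Young [12] proved a lower bound $\Omega(\rho\,\varepsilon^{-2}\ln M)$ for width $\rho$ in a range of the parameters, and [2] derives from it a bound for a class of algorithms on block-angular instances. Their argument counts the block solutions that occur in the output. For a single block $M$ of them always suffice, so such arguments stop at $M$ calls. Our bound $\Omega(M\varepsilon^{-2})$ holds for arbitrarily small $\varepsilon$.

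Cutting plane methods with dual certificates converge linearly, but combine many earlier answers at the end (see [4]). Blanchard [1] proved lower bounds close to $\varepsilon^{-2}$ for feasibility algorithms with nearly linear memory, also using history-dependent oracles. There all bits are counted, while here numbers are free, so the models are incomparable. Diakonikolas and Kornowski [5] recently obtained nearly tight bounds of order $\varepsilon^{-1}$ for linear packing. Their oracle multiplies vectors by the constraint matrix, which a block solver cannot do.

**Main ideas.** The potential in [10] sees only the load already committed. We add a forecast of the load still to come, built from earlier answers. An answer that fits the forecast deviates from it by about $\gamma$, which permits long steps. An answer that does not fit is discarded, but it corrects the forecast and thereby lowers the potential. The forecast resembles the pessimistic estimators in [19]. Averaging prices under a log-concave density is familiar from [3, 11], and was used with approximate oracles in [9].

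For the lower bound, the solver maintains a price vector at which all held points are too expensive. It moves this vector in directions orthogonal to those points, as in vector balancing [14, 17]. The upper bounds for $k\ge M-1$ build on the method of simplices of Yamnitsky and Levin [18].

Section 2 introduces the potential, Section 3 states the algorithm, and Section 4 proves the upper bounds in (1). Section 5 contains the lower bounds, and Section 6 completes the proof of (2).

## 2. Potential function with a forecast.

Let $n=M-1$ and $\varepsilon\in(0,1/2]$, and set

$$\eta=\varepsilon/16,\qquad\omega=\gamma+\eta,\qquad\beta=M\eta^{-1}\ln\eta^{-1}.$$

The algorithm distributes weight at most $1$ among the answers. Its state consists of the unassigned weight $W\in(0,1]$, the weighted sum $L\ge0$ of the accepted load vectors, a level $U>0$, and a finite set $A\subseteq f(B)$. For $q\in P$ define

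$$V(q)=\min\Big\{U,\ \min_{a\in A}c\,q^Ta\Big\},\qquad H(q)=q^TL+W\,V(q).$$

The function $V$ is the forecast. Both $V$ and $H$ are concave and nonnegative. With the volume of $P$ normalized to $1$, the potential is

$$\phi=\frac1\beta\ln\int_P\exp(\beta H(q))\,dq.$$

Let $\pi$ be the probability density on $P$ proportional to $\exp(\beta H)$. Expectations and probabilities over $q$ refer to $\pi$. Put $H^*=\max_PH$ and $D(q)=\beta(H^*-H(q))\ge0$.

**Lemma 1** *We have $\mathbb E\exp(sD)\le(1-s)^{-n}$ for $0\le s<1$. Moreover $\mathbb ED\le n$ and $(1-\eta)H^*\le\phi+\eta$.*

**Proof:** Let $H(q^*)=H^*$ and $0<t\le1$. Restricting the integral to $(1-t)q^*+tP$ and using concavity gives

$$\int_P\exp(\beta H)\,dq\ \ge\ t^n\int_P\exp\big(\beta(1-t)H^*+\beta tH(q)\big)\,dq.$$

For $t=1-s$ this is the first claim. Jensen's inequality and $s\to0$ give the second. The third follows with $t=\eta$, because $H\ge0$ and $n\ln\eta^{-1}\le\beta\eta$. □

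**Lemma 2** *Let $Y$ be an affine function of $q$ with mean $0$ and standard deviation $\sigma$. Then $\Pr[Y\le-\sigma/9]\ge1/4$, and $\mathbb E\exp(sY)\le\exp(6s^2\sigma^2)$ whenever $0\le s\sigma\le1/2$.*

**Proof:** We may assume $\sigma>0$. Since $\pi$ is log-concave, so is the density of $Y$. We use three standard properties of such variables [13, Section 5]: $\Pr[Y\le0]\ge\exp(-1)$, the density is at most $1/\sigma$, and $\Pr[|Y|>t\sigma]\le\exp(1-t)$.

The first two give $\Pr[Y\le-\sigma/9]\ge\exp(-1)-1/9>1/4$. The third gives $\mathbb E|Y|^j\le3\,j!\,\sigma^j$, and so $\mathbb E\exp(sY)\le1+3\sum_{j\ge2}(s\sigma)^j\le1+6s^2\sigma^2$. □

## 2.1. The price vector.

The price sent to the solver is the centroid $p=\mathbb Eq$. For an answer with load vector $a=f(\hat x)$, let

$$Y(q)=(q-p)^T(a+L/W),\qquad\sigma^2=\mathbb EY^2.\tag{3}$$

**Lemma 3** *If $p^Ta\le U$, then $q^Ta-V(q)\le Y(q)+D(q)/(\beta W)$ for all $q\in P$.*

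**Proof:** For every $a'\in A$ we have $p^Ta\le c\Lambda(p)\le c\,p^Ta'$. Hence $p^Ta\le V(p)$, that is, $p^T(a+L/W)\le H(p)/W\le H^*/W$. It remains to note that

$$q^Ta-V(q)=Y(q)+p^T(a+L/W)-H(q)/W.\qquad\square$$

**Remark.** Without the forecast, $\phi$ is a close relative of the logarithmic potential. For $\theta>\max_mL_m$, the integral of $\exp(q^T(L-\theta e))$ over the orthant is $\prod_m(\theta-L_m)^{-1}$. The corresponding centroid has coordinates $1/(\theta-L_m)$, which is the form of the prices in [10].

## 3. The approximation algorithm.

Until Section 4.1 we assume $c\le2$. A first stage estimates $\lambda^*$ by the center of gravity method (see [16]) and keeps no point. The second stage builds the solution. Let $C=2^{18}$; we have not optimized the constants.

**Algorithm** $\mathcal F(f,B,\varepsilon,c)$:

1. Set $Q:=P$ and **repeat** $\lceil3M\ln\eta^{-1}\rceil$ times:
   - $p:=$ centroid of $Q$, $\hat x:=ABS(p,c)$, $a:=f(\hat x)$;
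   - **if** $a$ is a multiple of $e$, output $\hat x$ and stop;
   - $Q:=\{q\in Q\mid q^Ta\ge p^Ta\}$.
2. Scale $f$ so that the largest value $p^Ta$ of step 1 becomes $1$. Set $L:=0$, $W:=1$, $U:=1$, $A:=\emptyset$.
3. **while** $W>\eta$ **do**
   - $p:=\mathbb Eq$, $\hat x:=ABS(p,c)$, $a:=f(\hat x)$, and compute $\sigma$ from (3);
   - **if** $p^Ta>U$ **then** $U:=U+\eta$ (*raising step*);
   - **else if** $\sigma>81(\omega+M/(\beta W))$ **then** $A:=A\cup\{a\}$ (*learning step*);
   - **else** take $w$ from (4) and set $L:=L+wa$, $W:=W-w$, $\tau:=w/(1-W)$, $x:=(1-\tau)x+\tau\hat x$ (*packing step*).
4. Output $x$.

The weight of a packing step is

$$w=\frac1C\min\Big\{\frac WM,\ \frac{\eta}{\beta\omega^2}\Big\}.\tag{4}$$

The first packing step has $\tau=1$. From then on $x$ is the weighted average of the accepted answers, so $(1-W)f(x)\le L$ by convexity. The set $A$ contains only load vectors, and therefore $\mathcal F$ is a 1-point method.

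## 4. Analysis of the algorithm $\mathcal F$.

If the algorithm stops in step 1, then $\lambda(\hat x)=p^Ta\le c\lambda^*$. We assume from now on that it does not.

**Lemma 4** *After the scaling, $\lambda^*\ge1-\gamma$ and $1\le c\lambda^*\le1+4\omega$. Throughout step 3, $1\le U\le c\lambda^*+\eta\le3$.*

**Proof:** A halfspace bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-\exp(-1)<2/3$ of its volume [8]. So the final $Q$ has volume less than $\eta^n$, and some call has cut off a point $q\in(1-\eta)p^*+\eta P$. For this call,

$$(1-\eta)\lambda^*\le\Lambda(q)\le q^Ta<p^Ta.$$

Every call satisfies $p^Ta\le c\lambda^*$. After scaling we thus have $(1-\eta)\lambda^*\le1\le c\lambda^*$. This gives $\lambda^*\ge1/c=1-\gamma$ and, as $\gamma\le1/2$,

$$c\lambda^*\le(1+2\gamma)(1+2\eta)\le1+2\gamma+4\eta.$$

Finally, $U$ is raised only when $U<p^Ta\le c\lambda^*$. □

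The next two lemmas describe how the potential changes.

**Lemma 5** *A learning step decreases $\phi$ by at least $1/(16\beta)$.*

**Proof:** By Lemma 1 and Markov's inequality, $\Pr[D>8M]\le1/8$. By Lemma 2, the event that $Y\le-\sigma/9$ and $D\le8M$ therefore has probability at least $1/8$. On this event Lemma 3 yields

$$V(q)-q^Ta\ \ge\ 9\omega+\frac{M}{\beta W}\ \ge\ \gamma V(q)+\frac1{\beta W},$$

where we used $V\le3$. Since $c(1-\gamma)=1$, it follows that $c\,q^Ta\le V(q)-1/(\beta W)$.

Adding $a$ to $A$ thus lowers $\beta H$ by at least $1$ on the event, and raises it nowhere. So $\exp(\beta\phi)$ is multiplied by at most $1-\frac18(1-\exp(-1))\le1-\frac1{16}$. □

**Lemma 6** *A packing step increases $\phi$ by at most $\eta w+3Mw/(\beta W)$, where $W$ is the value before the step.*

**Proof:** Put $\xi=\beta w\omega$ and $\zeta=Mw/W$. By (4), $\xi\le\eta/(C\omega)\le1/C$ and $\zeta\le1/C$. In a packing step $\beta w\sigma\le81(\xi+\zeta)\le1/4$.

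The step adds $w(q^Ta-V(q))$ to $H(q)$. Let $\phi'$ be the new potential. Lemma 3, the Cauchy–Schwarz inequality and Lemmas 1 and 2 give

$$\begin{aligned}\exp(\beta(\phi'-\phi))&\le\big(\mathbb E\exp(2\beta wY)\big)^{1/2}\big(\mathbb E\exp(2wD/W)\big)^{1/2}\\&\le\exp\big(12(\beta w\sigma)^2\big)\,(1-2w/W)^{-n/2}.\end{aligned}$$

The last factor is at most $\exp(2\zeta)$. Since $24\cdot81^2\le C$,

$$12(\beta w\sigma)^2\le C\xi^2+C\zeta^2\le\beta\eta w+\zeta.$$

Hence $\beta(\phi'-\phi)\le\beta\eta w+3\zeta$. □

**Theorem 1** *For $1\le c\le2$ and $\varepsilon\in(0,1/2]$, the 1-point method $\mathcal F$ solves $(P_{\varepsilon,c})$ with*

$$O\big(M(1+\gamma^2\varepsilon^{-2})\ln\varepsilon^{-1}\big)$$

*calls to the block solver.*

**Proof:** Consider any moment of step 3, and let $J$ be the number of learning steps so far. Since $W$ never falls below $\eta/2$, the packing steps so far satisfy

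$$\sum w\le1,\qquad\sum\frac wW\le\sum\ln\frac W{W-w}\le\ln\frac2\eta\le2\ln\eta^{-1}.\tag{5}$$

By Lemma 6 they have increased $\phi$ by at most $7\eta$ in total. A raising step increases $\phi$ by at most $\eta$, and initially $\phi=U=1$. Hence $\phi\le U+7\eta-J/(16\beta)$ by Lemma 5. With Lemmas 1 and 4 we obtain

$$(1-\eta)H^*\le c\lambda^*+9\eta-\frac J{16\beta}.\tag{6}$$

We first count the steps. Every load vector $a$ satisfies $p^{*T}a\ge\lambda^*$, so

$$H^*\ge H(p^*)\ge(1-W)\lambda^*+W\ge1-\gamma.$$

The left side of (6) is thus at least $1-\omega$, and Lemma 4 gives $J\le224\beta\omega$. The same lemma allows at most $5\omega/\eta$ raising steps. By (4) and (5) there are at most $2CM\ln\eta^{-1}+C\beta\omega^2/\eta$ packing steps. Each of these numbers, and the number of calls in step 1, is $O(M(\omega/\eta)^2\ln\eta^{-1})$. So the algorithm halts within the stated bound.

At the end $W\le\eta$, and $(1-W)f_m(x)\le L_m\le H(e_m)\le H^*$ for all $m$. By (6) and $c\lambda^*\ge1$,

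$$\lambda(x)\le\frac{1+9\eta}{(1-\eta)^2}\,c\lambda^*\le(1+\varepsilon)c\lambda^*.\qquad\square$$

## 4.1. Analysis for large approximation ratio $c$.

For large $\gamma$ the forecast is of no use, and a shifted logarithmic barrier saves the factor $\ln\varepsilon^{-1}$. Define

$$\Psi(L)=\max_{q\in P}\Big\{q^TL+\sum_{m=1}^M\ln(1+Mq_m)\Big\}.$$

The maximizer is $p_m=\max\{0,\,1/(\theta-L_m)-1/M\}$, where $\theta>\max_mL_m$ is determined by $e^Tp=1$.

Let $t=\varepsilon/6$. Algorithm $\mathcal S$ starts with $L=0$ and performs $T=\lceil M/t^2\rceil$ iterations. Each calls the solver at the maximizer $p$, obtains $a=f(\hat x)$, and sets

$$u:=p+e/M,\qquad w:=t/(u^Ta),\qquad L:=L+wa.$$

(If $a=0$, then $\hat x$ is optimal.) The iterate $x$ is the average of the answers with the weights $w$. As in [6], the weight depends on the answer.

**Theorem 2** *For every $c\ge1$ and $\varepsilon\in(0,1]$, the 1-point method $\mathcal S$ solves $(P_{\varepsilon,c})$ with $\lceil36M\varepsilon^{-2}\rceil$ calls.*

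**Proof:** Fix an iteration and $q\in P$. Put $r_m=(q_m+1/M)/u_m$ and $s_m=wu_ma_m$, so that $\sum s_m=t$. The optimality of $p$ gives $(q-p)^TL\le-\sum(r_m-1)$. Hence the objective defining $\Psi(L+wa)$, evaluated at $q$, exceeds $\Psi(L)+wp^Ta$ by at most

$$\sum_m\big(\ln r_m-(1-s_m)(r_m-1)\big)\le\sum_m\big(-\ln(1-s_m)-s_m\big)\le\sum_ms_m^2\le t^2.$$

Let $S=\sum wp^Ta$, summed over all iterations, and let $\bar L$ be the largest final coordinate of $L$. Since $\Psi(0)=M\ln2\le Tt^2$, we get $\bar L\le\Psi(L)\le S+2Tt^2$. Moreover $Tt=\sum wu^Ta\le S+\bar L$. Together these give

$$\bar L\le\frac{1+2t}{1-2t}\,S\le(1+\varepsilon)c\lambda^*\sum w.$$

By convexity, $\lambda(x)\le\bar L/\sum w$. □

Theorems 1 and 2 give the upper bound in (1), since $\gamma>1/2$ when $c>2$.

## 5. Lower bounds.

Let $c>1$ and $\delta=2\varepsilon/\gamma\le1$. We use a single instance,

$$B=[0,8M]^M,\qquad f(y)=(1-\gamma)e+\gamma y.$$

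Here $\Lambda(p)=\lambda^*=1/c$ for all $p$. Thus $y\in B$ is a valid answer to $p$ exactly when $p^Ty\le1$, and it solves $(P_{\varepsilon,c})$ exactly when $y\le(1+\delta/2)e$.

A *witness* for a set of points is a vector $u$ with

$$u\ge e/4,\qquad e^Tu=M,\qquad u^Ty\ge(1+\delta)M\ \text{ for all }y\text{ in the set}.$$

A witness for a set is also one for its convex hull. Every point of that hull has a coordinate at least $1+\delta$, so none is a solution. At the start no point is held, and $u=e$ is a witness.

Suppose $u$ is a witness for the held points and the method submits $p$. Put $s=(1+\delta)Mp-u$, so that $e^Ts=\delta M$. A *move* is a vector $d$ such that $e^Td=0$, $u+d\ge e/4$, $d^Ty\ge0$ for all held $y$, and $d_i\ge s_i$ for some $i$.

**Lemma 7** *If $d$ is a move, there is a valid answer $\hat y$ such that $u+d$ is a witness for the held points and $\hat y$.*

**Proof:** Let $d_i\ge s_i$ and take $\hat y=(1+\delta)M\,e_i/(u_i+d_i)\in B$. Then $p^T\hat y=(u_i+s_i)/(u_i+d_i)\le1$ and $(u+d)^T\hat y=(1+\delta)M$. The other conditions hold by the definition of a move. □

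If some $s_i\le0$, then $d=0$ is a move. In what follows we may therefore assume $s>0$. In that case

$$e^Td=0,\quad\|d\|_1=2\delta M\quad\Longrightarrow\quad d_i\ge s_i\text{ for some }i,\tag{7}$$

because the positive entries of $d$ sum to $\delta M=e^Ts$.

**Lemma 8** *Let $r=M-k-1\ge1$ and $\Delta=4\delta M/r\le1/4$. If $\|u-e\|_2^2\le r/16$, there is a move with $\|u+d-e\|_2^2\le\|u-e\|_2^2+\Delta^2$.*

**Proof:** The set $F=\{i\mid u_i<1/2\}$ has fewer than $r/4$ elements. Let $E$ be the space of vectors that vanish on $F$ and are orthogonal to $e$ and to the held points. Then $\dim E\ge r-|F|$. Every $d\in E$ with $\|d\|_2\le\Delta$ satisfies $u+d\ge e/4$. It suffices to find such a $d$ with $d^T(u-e)\le0$ and $d_i\ge s_i$ for some $i$.

If $r=1$, then $F$ is empty and $E\ne\{0\}$. Choose $d\in E$ with $\|d\|_1=2\delta M\le\Delta$, with its sign such that $d^T(u-e)\le0$, and apply (7).

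If $r\ge2$, let $\Pi$ be the orthogonal projection onto $E\cap(u-e)^\perp$. This space has dimension at least $3r/4-1\ge r/4$. Since $0\le\Pi_{ii}\le1$,

$$\sum_i\Delta\sqrt{\Pi_{ii}}\ \ge\ \Delta\operatorname{tr}\Pi\ \ge\ \delta M=\sum_is_i.$$

So $\Delta\sqrt{\Pi_{ii}}\ge s_i>0$ for some $i$. The vector $d=\Delta\,\Pi e_i/\sqrt{\Pi_{ii}}$ has norm $\Delta$, is orthogonal to $u-e$, and has $d_i=\Delta\sqrt{\Pi_{ii}}$. □

**Theorem 3** *Let $c>1$. If $1\le k\le M-2$ and $\varepsilon\le\gamma(M-k-1)/(32M)$, then*

$$N_k>\frac{(M-k-1)^3}{1024\,M^2}\cdot\frac{\gamma^2}{\varepsilon^2}.$$

*Furthermore $N_{M-1}>\gamma/(4M\varepsilon)$ whenever $\varepsilon\le\gamma/2$.*

**Proof:** In the first case the assumption on $\varepsilon$ says that $\Delta\le1/4$. By Lemmas 7 and 8, the solver can maintain a witness with $\|u-e\|_2^2\le N\Delta^2$ after $N$ calls, as long as $N\le r/(16\Delta^2)$. Until then the method cannot output a solution. Substituting $\Delta=8\varepsilon M/(\gamma r)$ gives the bound.

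For $k=M-1$, choose $d\ne0$ orthogonal to $e$ and to all held points except at most one. Choose its sign so that $d^Ty\ge0$ for that point, and scale it to $\|d\|_1=2\delta M$. Then $\|d\|_\infty\le\delta M$. For $N\le1/(2\delta M)$ calls the vector $u$ therefore stays at least $e/2$, and each $d$ is a move by (7). □

**Remark.** The solver above needs to know only $p$, the held points and its own witness. So Theorem 3 extends to randomized methods if the solver may inspect the held points. If a deterministic method never submits a price twice, the answers it receives are also those of a repeatable solver.

## 5.1. A bound for every ratio.

For the logarithmic term in (1), we adapt the resisting oracle of Nemirovski and Yudin [16] to relative error.

**Theorem 4** *For all $k\ge1$ and $c\ge1$, $N_k\ge\lfloor M/2\rfloor\log_{64}\big(1/(128\varepsilon)\big)$.*

**Proof:** Write $t_+=\max\{t,0\}$. Say that a convex piecewise linear function $g\ge0$ on $[-1,1]$ has *level* $\ell>0$ if

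$$g(s)=g(0)+\mu s+\ell\,(|s|-\ell)_+\qquad\text{for }|s|\le2\ell,$$

where $g(0)\le1/2-\ell$ and $|\mu|\le1/2-\ell$. By convexity, the right side is a lower bound for $g$ on all of $[-1,1]$. Define

$$b(s)=\tfrac\ell8\big(\ell-2s+(|s|-\tfrac\ell8)_+\big),\qquad g^\pm(s)=\max\{g(s),\ g(0)+\mu s+b(\pm s)\}.$$

We have $b(s)\le0$ for $s\ge\ell$, $b(s)\le\ell(|s|-\ell)$ for $s\le-2\ell$, and $b(s)>0$ for $|s|\le\ell/4$. Hence $g^\pm(s)=g(s)$ if $\pm s\ge\ell$ or $|s|\ge2\ell$. Also $g^\pm$ has level $\ell/8$, and $g^\pm(0)=g(0)+\ell^2/8$.

Let $\nu=\lfloor M/2\rfloor$. The solver keeps functions $g_1,\dots,g_\nu$ with levels $\ell_j$. Initially each is $\frac12(|s|-\frac12)_+$, of level $1/2$. Let $K(g)$ be the convex hull of the points

$$v_j(s)=(1+g_j(s)+s)\,e_{2j-1}+(1+g_j(s)-s)\,e_{2j},\qquad|s|\le1,\ 1\le j\le\nu.$$

Consider a convex combination that has total weight $\alpha_j$ and mean parameter $\bar s$ in pair $j$. One of its coordinates is at least $\alpha_j(1+g_j(\bar s)+|\bar s|)\ge\alpha_j(1+g_j(0))$, and using only $v_j(0)$ attains this. So the minimum over $K(g)$ of the largest coordinate is $1/S(g)$, where $S(g)=\sum_j(1+g_j(0))^{-1}$.

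Let $f$ be the identity. Given $p$, the solver returns a point $v_j(s)$ that minimizes $p^Tv$ over $K(g)$. Since $v_j$ is affine on $[-\ell_j,\ell_j]$, it can choose $|s|\ge\ell_j$. It then replaces $g_j$ by $g_j^{\operatorname{sign}s}$. By induction, each earlier answer is still a point $v_j(s)$ for the current functions, with $|s|\ge2\ell_j$. It is still optimal for its price, because the functions only grow.

Suppose the method stops after $N$ calls, of which $n_j$ were answered in pair $j$. Fix $B=\operatorname{conv}(K(g)\cup c^{-1}K(g))$ for the final functions. Then all answers were valid, and $c\lambda^*=1/S(g)$. All answers also lie in $K(g^+)$, where $g^+=(g_1^+,\dots,g_\nu^+)$, so the output has value at least $1/S(g^+)$. With $\ell_j=8^{-n_j}/2$ and $S(g^+)\le\nu$, correctness requires

$$\varepsilon\ \ge\ \frac{S(g)-S(g^+)}{S(g^+)}\ \ge\ \frac1\nu\sum_j\frac{\ell_j^2}{32}\ \ge\ \frac{64^{-N/\nu}}{128}.\qquad\square$$

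If $1\le k\le M/3$, then $M-k-1\ge M/3$, and Theorem 3 gives $N_k=\Omega(M\gamma^2\varepsilon^{-2})$ for $\varepsilon\le\gamma/96$. For $\gamma/96<\varepsilon\le2^{-8}$ this term is dominated by the bound of Theorem 4. This completes the proof of (1).

## 6. Methods with $M-1$ or $M$ points.

In this section $U$ is the largest value $p^Tf(\hat x)$ seen so far, so $U\le c\lambda^*$. A *cut* is a vector $z$ stored with a weight $w\ge0$ and a point $x\in B$ such that $z\ge w(f(x)-Ue)$. No point is needed if $w=0$. Cuts remain cuts when $U$ grows. By convexity, a nonnegative combination of two cuts is a cut, whose point is a convex combination of their points.

Let $k\in\{M-1,M\}$. The method holds cuts $z_1,\dots,z_k$, initially positive multiples of $e_1,\dots,e_k$. Each step starts from a vector $p$ with $e^Tp=1$, specified below, and finds a cut $b$ with $b^Tp\le0$. If some $p_i<0$, it takes $b=e_i$. Otherwise it calls the solver and takes $b=f(\hat x)-(p^Tf(\hat x))e$.

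After each call it tests whether a convex combination of the load vectors of the held points and $\hat x$ is at most $(1+\varepsilon)Ue$. If so, the same combination of the points solves $(P_{\varepsilon,c})$, and the method stops. Put $\varepsilon'=\varepsilon/(1+\varepsilon)$.

**Lemma 9** *Until the method stops, $b\ne0$, and there is a translate $Q\subseteq P$ of $\varepsilon'P$ on which $b^Tq$ and all $z_i^Tq$ are nonnegative.*

**Proof:** If $b=0$, then $\hat x$ passes the test. If the test fails, the minimax theorem gives $q^*\in P$ with $q^{*T}f(x)\ge(1+\varepsilon)U$ for all tested points $x$. On $Q=(q^*+\varepsilon P)/(1+\varepsilon)$ we then have $q^Tf(x)\ge U$, so all present cuts are nonnegative on $Q$. Until the next call only nonnegative combinations of these cuts and unit vectors are formed. Before the first call any such translate will do. □

Next the method writes $b=\sum_{i=1}^kg_iz_i+g_0e$, with $g_0=0$ if $k=M$. Here the basis is $z_1,\dots,z_M$ for $k=M$, and $z_1,\dots,z_{M-1},e$ for $k=M-1$. Let $\mathcal D$ be the absolute value of its determinant.

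By Lemma 9 and $b^Tp\le0$, the vector $b$ is not a multiple of $e$. We can thus scale it so that $\sum_{i=1}^k|g_i|=1$. Let $g_j$ be the largest of $g_1,\dots,g_k$, let $G$ be their sum, and let $\kappa=1/(8M)$. The update is

$$z_i:=(1-\kappa g_i)z_i\quad(i\ne j),\qquad z_j:=(1-\kappa g_j)z_j+\kappa b.$$

It adds $\kappa g_0e$ to $\sum z_i$. The new $z_j$ is the old one plus a combination of the other basis vectors, so $\mathcal D$ is multiplied by $\prod_{1\le i\le k,\,i\ne j}(1-\kappa g_i)$. In particular the basis remains a basis, and

$$\ln\mathcal D\text{ grows by at least }\kappa(g_j-G)-\kappa^2.\tag{8}$$

The positive entries among $g_1,\dots,g_k$ sum to $(1+G)/2$. Therefore

$$g_j\ge0\quad\Longrightarrow\quad g_j-\frac G{2M}\ge\frac1{2M}.\tag{9}$$

**Theorem 5** *For every $c\ge1$ and $\varepsilon\in(0,1/2]$, $N_M=O(M^3\ln\varepsilon^{-1})$ and $N_{M-1}=O(M^3\varepsilon^{-1})$.*

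**Proof:** For $k=M$ we obtain a form of the method of simplices [18]. Start with $z_i=e_i$, so that $\sum z_i=e$ throughout. Choose $p$ with $z_i^Tp=1/M$ for all $i$. Then $G\le0$. If $g_j\ge0$, (9) gives $g_j-G\ge1/(2M)$. If $g_j<0$, then $G=-1$ and $g_j\ge-1/M$, with the same conclusion. By (8), $\ln\mathcal D$ grows by at least $1/(64M^2)$ per step, starting from $0$. The map $q\mapsto(z_i^Tq)_i$ sends $Q$ into $P$ and multiplies volumes by $\mathcal D$. Hence $\mathcal D\le(1/\varepsilon')^n$, and the first bound follows.

For $k=M-1=n$, let $R=5M/\varepsilon'$ and start with $z_i=Re_i$. Throughout, $\sum z_i=R(e-e_M)-he$ for a number $h$, initially $0$. Choose $p$ with $e^Tp=1$ and $z_i^Tp=1-1/(2M)$ for all $i$. Since $b^Tp\le0$, a step changes $h$ by $-\kappa g_0\ge\kappa(1-1/(2M))G$. By (8), the quantity $h+\ln\mathcal D$ grows by at least

$$\kappa\Big(g_j-\frac G{2M}\Big)-\kappa^2.$$

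We claim that $g_j-G/(2M)\ge1/(4M)$. If not, (9) forces $g_j<0$. Then $G=-1$, $g_0\le1$ and $g_j<-1/(4M)$. For $q\in Q$ this gives

$$0\le b^Tq\le1-\frac1{4M}\sum_iz_i^Tq.$$

So $\sum z_i^Tq=R(1-q_M)-h$ lies in $[0,4M]$ on $Q$. But it varies by $R\varepsilon'=5M$ on $Q$, a contradiction. Thus $h+\ln\mathcal D$ grows by at least $1/(64M^2)$ per step, starting from $n\ln R$.

The map $q\mapsto(z_i^Tq)_i$ sends $Q$ onto a set of volume $\mathcal D\varepsilon'^{\,n}/n!$ inside $\{y\in\mathbb R^n_+\mid\sum y_i\le R-h\}$. Hence

$$h+\ln\mathcal D\ \le\ h+n\ln\frac{R-h}{\varepsilon'}\ \le\ R+n\ln\frac n{\varepsilon'}\ \le\ R+n\ln R,$$

because the second expression is largest at $R-h=n$. There are therefore at most $64M^2R=O(M^3\varepsilon^{-1})$ updates. □

Theorems 2–5 together prove (2).

## 7. Conclusion.

For deterministic methods with one iterate and worst-case answers, the number of calls is governed by $\gamma/\varepsilon$. The two cases distinguished in [10], a general ratio $c$ and $\ln c=O(\varepsilon)$, are exponentially far apart in their dependence on $\varepsilon$. For fixed $M$, exactly $M$ iterates are needed to restore logarithmic dependence with a weak solver.

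Three questions remain open. A factor of up to $\ln\varepsilon^{-1}$ separates the bounds in (1) when $\varepsilon\ll\gamma\ll1$. We do not know whether random choices hidden from the solver can beat Theorem 3. Finally, it would be useful to reach the bound of Theorem 1 with a coordination step as cheap as that of the logarithmic potential.

## References

[1] M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, arXiv:2404.06720 (2024).

[2] D. Blankenburg, Resource sharing revisited: local weak duality and optimal convergence, *Proceedings of ESA 2022*.

[3] S. Bubeck and R. Eldan, The entropic barrier: a simple and optimal universal self-concordant barrier, *Proceedings of COLT 2015*.

[4] D. Dadush, L. A. Végh and G. Zambelli, On finding exact solutions of linear programs in the oracle model, arXiv:2606.11820 (2026).

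[5] J. Diakonikolas and G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805 (2026).

[6] N. Garg and J. Könemann, Faster and simpler algorithms for multicommodity flow and other fractional packing problems, *Proceedings of FOCS 1998*, 300-309.

[7] M. D. Grigoriadis and L. G. Khachiyan, Coordination complexity of parallel price-directive decomposition, *Mathematics of Operations Research*, 21 (1996), 321-340.

[8] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific Journal of Mathematics*, 10 (1960), 1257-1261.

[9] E. Hazan, W. Hu, Y. Li and Z. Li, Online improper learning with an approximation oracle, *Proceedings of NeurIPS 2018*.

[10] K. Jansen and H. Zhang, Approximation algorithms for general packing problems with modified logarithmic potential function, *Proceedings of IFIP TCS 2002*, 255-266.

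[11] A. T. Kalai and S. Vempala, Simulated annealing for convex optimization, *Mathematics of Operations Research*, 31 (2006), 253-266.

[12] P. Klein and N. E. Young, On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms, *SIAM Journal on Computing*, 44 (2015), 1154-1172.

[13] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms*, 30 (2007), 307-358.

[14] S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *Proceedings of FOCS 2012*, 61-67.

[15] D. Müller, K. Radke and J. Vygen, Faster min-max resource sharing in theory and practice, *Mathematical Programming Computation*, 3 (2011), 1-35.

[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] J. Spencer, Balancing games, *Journal of Combinatorial Theory, Series B*, 23 (1977), 68-74.

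[18] B. Yamnitsky and L. A. Levin, An old linear programming algorithm runs in polynomial time, *Proceedings of FOCS 1982*, 327-328.

[19] N. E. Young, Randomized rounding without solving the linear program, *Proceedings of SODA 1995*, 170-178.
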